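# Randomly Shifted Hidden-Data Spaces for PET Reconstruction: An EM Rate Independent of Image Size in an Idealized Scanner Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence rate of an expectation-maximization (EM) algorithm is governed by the Fisher information of its complete-data space. The usual spaces for positron-emission tomography (PET) separate the M-step by voxel, and their algorithms slow down as the image grows. In this paper we construct hidden-data spaces whose information follows a randomly shifted quadtree or octree. An iteration uses one projection, one backprojection, and an exact nonnegativity-constrained M-step costing $O(p\log p)$ operations for $p$ voxels.

We analyze an idealized two- or three-dimensional scanner with complete projections, bounded attenuation, voxel-scale Gaussian blur, and a fraction of accidental coincidences bounded below. We assume either fine detector sampling or a quadratic roughness penalty acting at the voxel scale. Given a sufficiently large multiple of $p\log p$ expected counts, with high probability the algorithm converges geometrically at a rate independent of $p$, whichever voxels of the estimate are zero. The bound is global if the activity is also constrained by a fixed upper limit. Otherwise it is asymptotic and depends on the largest fitted ratio of total to accidental coincidences. For two-dimensional parallel-beam data with an upper limit, the likelihood can be maximized in nearly linear time.

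## I. INTRODUCTION

The EM algorithm of Shepp and Vardi [1] for maximum-likelihood (ML) reconstruction converges slowly, but every choice of hidden data gives another algorithm [2]. Fessler [3] explained experiments of Politte and Snyder [4] by showing that removing extraneous hidden data improves the asymptotic rate at an interior estimate. Reducing the complete-data information has since become a standard design principle [5,6].

That principle raises two questions. How small can the information be made while the M-step stays cheap? And what can then be proved when the estimate has zero components, as PET estimates usually do?

For the scanner model of Section III, we show that the information can be brought within a constant factor of the observed information, on average over a random choice of hidden-data space. We also show that this average controls convergence on the boundary. With a fixed upper limit on the activity, the number of iterations per digit is therefore bounded independently of the image width $n$ (Theorem 3). By comparison, every voxel-separable space needs at least order $n$ iterations per digit at an interior ML estimate (Corollary 1).

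Other methods have weaker guarantees for this model. In two dimensions, where $p=n^2$, the standard bound for accelerated projected gradient [7] is of order $\sqrt n$ projections per digit, or about $p^{5/4}$ operations with fast projectors. Randomized coordinate ascent [8] needs a bounded number of sweeps per digit, but a sweep consists of $p$ successive updates and about $p^{3/2}$ operations. Fourier preconditioning [9] corrects the conditioning, but leaves a coupled constrained problem at each step. Corollary 2 gives $p$ operations up to logarithmic factors, for parallel-beam data and bounded activity. We know of no earlier bound of this order.

Several ingredients come from earlier work. Quadratic surrogates for emission data were used in [10], and Meng [11] asked when a surrogate comes from hidden data. Gaussian hidden data, scale-dependent wavelet steps, and random shifts appear in [12–14], and trees appear in Poisson EM algorithms in [15]. The fixed-grid bounds of Lemma 3 are a version of Oswald's multilevel estimates [16], and the M-step uses the series-parallel technique of [17]. Our main observation is that a tree is simple enough for an exact constrained M-step, dominates the tomographic information for *every* shift, and matches it *on average* over shifts.

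## II. THEORY

We observe realizations $y_i$ of independent variables $Y_i\sim\mathrm{Poisson}([\mathbf A\lambda]_i+r_i)$. The nonnegative system matrix $\mathbf A$ and the accidental coincidence means $r_i>0$ are known. Let $b_i'$ be row $i$ of $\mathbf A$ divided by $r_i$, and define

$$t_i(\lambda)\triangleq 1+b_i'\lambda,\qquad t(\lambda)\triangleq\max_i t_i(\lambda),\qquad \mathbf F\triangleq\sum_i y_i b_ib_i'.$$

Thus $t_i$ is the ratio of total to accidental coincidences in bin $i$. We seek the maximizer $\hat\lambda$ of

$$\Phi(\lambda)\triangleq\sum_i\{y_i\log t_i(\lambda)-r_it_i(\lambda)\}-\tfrac12\lambda'\mathbf R\lambda$$

over $\mathcal D=\{\lambda\in\Re^p:0\le\lambda_j\le u\}$, where $0<u\le\infty$. The matrix $\mathbf R$ is nonnegative definite, and $\mathbf R=\mathbf 0$ gives the ML estimate. On $\mathcal D$,

$$t(\lambda)^{-2}(\mathbf F+\mathbf R)\preceq-\nabla^2\Phi(\lambda)\preceq\mathbf F+\mathbf R. \tag{1}$$

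Up to a constant, the function maximized in the M-step of an EM algorithm is [2]

$$Q(\lambda;\lambda^k)=\Phi(\lambda)-\mathrm{KL}(P_{\lambda^k}\|P_\lambda), \tag{2}$$

where $P_\lambda$ is the law of the hidden data given $\mathbf Y=\mathbf y$, and KL is the Kullback–Leibler divergence. Let $\mathbf Q$ and $\mathbf L$ be the negative Hessians of $Q(\cdot\,;\hat\lambda)$ and $\Phi$ at $\hat\lambda$. If $\hat\lambda$ is interior, $\mathbf L$ is positive definite, and $Q$ and the EM map are smooth there, then $\mathbf Q\succeq\mathbf L$ and the root-convergence factor is [2,3]

$$R_1=\rho(\mathbf I-\mathbf Q^{-1}\mathbf L). \tag{3}$$

We start from the smallest complete data, $\mathbf Y$ itself, and add hidden variables that give $\mathbf Q$ a prescribed form. The first lemma supplies one such variable for each detected event.

**Lemma 1:** *There are mutually absolutely continuous laws $G_t$, $t\ge1$, such that*

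$$\mathrm{KL}(G_s\|G_t)=2(t-s)^2+\log\frac ts-\frac{t-s}{s}.$$

*Proof:* Let $\phi(t)=3-2|t|$ for $|t|\le1$ and $\phi(t)=t^{-2}$ otherwise. This function is even, continuous, convex on $(0,\infty)$, and vanishes at infinity. By Pólya's criterion [18], $\phi(t)=\int_0^\infty\cos(\nu t)\mu(\nu)\,d\nu$ for some $\mu\ge0$ with integral 3.

Let $\psi(v)=\log(1+e^v)$, so that $\psi''$ is an even probability density. By continuity there is an $a>0$ with $\int\psi''(v)\cos(av)\,dv=3/4$. Define the $\sigma$-finite measure

$$M(d\nu,dv)=\tfrac43(a/\nu)^2(1-\cos av)\,\mu(\nu)\,d\nu\,dv$$

on $(0,\infty)\times\Re$, and choose a positive integer-valued function $m(\nu,v)$ with $\int dM/m\le1$.

To sample from $G_t$, draw $(\nu,v)$ from $dM/m$, and record it together with $m(\nu,v)$ independent coin flips having log-odds $\nu t/a-v$. With the remaining probability, record nothing.

For one coin, the divergence is $\int_s^t(t-z)(\nu/a)^2\psi''(\nu z/a-v)\,dz$. Also,

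$$\int(\nu/a)^2\psi''(\nu z/a-v)\,dM=\tfrac43\int_0^\infty\left(1-\tfrac34\cos\nu z\right)\mu(\nu)\,d\nu=4-\phi(z).$$

Tonelli's theorem gives $\mathrm{KL}(G_s\|G_t)=\int_s^t(t-z)(4-z^{-2})\,dz$, which is the stated expression. ∎

**Theorem 1:** *If $\mathbf Q$ is positive definite and $\mathbf Q\succeq4\mathbf F+\mathbf R$, then there is a complete-data space whose EM iteration is*

$$\lambda^{k+1}=\arg\max_{\lambda\in\mathcal D}\left\{\nabla\Phi(\lambda^k)'(\lambda-\lambda^k)-\tfrac12(\lambda-\lambda^k)'\mathbf Q(\lambda-\lambda^k)\right\}. \tag{4}$$

*Proof:* Given the observed $\mathbf y$, let the hidden data be the following independent variables: $y_i$ draws from $G_{t_i(\lambda)}$ for each $i$, and a Gaussian vector with mean $(\mathbf Q-4\mathbf F-\mathbf R)^{1/2}\lambda$ and covariance $\mathbf I$. Their law given other values of $\mathbf Y$ is immaterial.

Put $x=\lambda-\lambda^k$. By Lemma 1, subtracting the divergence of the first group from $\Phi(\lambda)$ leaves

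$$\Phi(\lambda^k)+\nabla\Phi(\lambda^k)'x-\tfrac12x'(4\mathbf F+\mathbf R)x.$$

The Gaussian divergence is $\frac12x'(\mathbf Q-4\mathbf F-\mathbf R)x$. Now apply (2). ∎

The hidden variables are never computed, since (4) is simply a projected gradient step in the metric $\mathbf Q$. We now let the hidden-data space change between iterations, as in [5], and choose it at random. The next theorem adapts a standard argument [7,8]. Write $\Delta_k\triangleq\Phi(\hat\lambda)-\Phi(\lambda^k)$.

**Theorem 2:** *Let $\Phi$ be any concave $C^2$ function with a maximizer $\hat\lambda\in\mathcal D$. Let iteration $k$ of (4) use a matrix $\mathbf Q_k$ drawn independently from a fixed distribution on finitely many positive definite matrices, with mean $\bar{\mathbf Q}$. If (i) $-\nabla^2\Phi\preceq\mathbf Q_k$ on $\mathcal D$ for every draw, and (ii) $\bar{\mathbf Q}\preceq-\kappa\nabla^2\Phi$ on $\{\lambda\in\mathcal D:\Phi(\lambda)\ge\Phi(\lambda^0)\}$, then $\Delta_k$ is nonincreasing,*

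$$E\Delta_k\le(1-1/\kappa)^k\Delta_0,$$

*and $\limsup_k\|\lambda^k-\hat\lambda\|^{1/k}\le(1-1/\kappa)^{1/2}$ almost surely.*

*Proof:* The hypotheses force $\kappa\ge1$. By (i), the increase in $\Phi$ is at least the maximum in (4), which is nonnegative. Put $e=\hat\lambda-\lambda^k$. Trying the feasible point $\lambda^k+e/\kappa$ in (4) and averaging over $\mathbf Q_k$ gives

$$E\{\Delta_k-\Delta_{k+1}\mid\lambda^k\}\ge\frac1\kappa\left(\nabla\Phi(\lambda^k)'e-\frac{e'\bar{\mathbf Q}e}{2\kappa}\right)\ge\frac{\Delta_k}{\kappa}. \tag{5}$$

The last step is Taylor's theorem, using (ii) on the segment from $\lambda^k$ to $\hat\lambda$. This proves the bound on $E\Delta_k$.

For $q>1-1/\kappa$, the sum $\sum_kq^{-k}\Delta_k$ has finite mean, so $q^{-k}\Delta_k\to0$ almost surely. Optimality gives $\nabla\Phi(\hat\lambda)'e\ge0$, so expansion about $\hat\lambda$ yields $\Delta_k\ge e'\bar{\mathbf Q}e/(2\kappa)$. The last claim follows. ∎

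Unlike (3), this theorem does not require an interior estimate. Each space must contain more information than the measurements, but only the *average* information needs to be small.

## III. PET RECONSTRUCTION

Let $d\in\{2,3\}$, $n=2^J$, and $p=n^d$. The voxels are the cubes $j+[0,1)^d$ for $j\in\{0,\dots,n-1\}^d$. For $x\in\Re^p$, let $f_x$ equal $x_j$ on voxel $j$ and zero outside the image.

Given a shift $\omega\in\{0,\dots,n-1\}^d$, the *blocks of level $l$* are the cubes $\omega+2^l(z+[0,1)^d)$ with $z\in\mathbb Z^d$. The blocks of levels $0,\dots,J$ that meet the image form at most $2^d$ trees, whose leaves are the voxels. Let $x(B)$ be the sum of the $x_j$ in block $B$, and define $\mathbf T_\omega$ by

$$x'\mathbf T_\omega x\triangleq\sum_{l=0}^J2^{-l(d-1)}\sum_{B\text{ of level }l}x(B)^2=\sum_{l=0}^J2^l\|\Pi_lf_x\|^2. \tag{6}$$

Here $\Pi_l$ is the orthogonal projection in $L^2(\Re^d)$ that averages over blocks of level $l$.

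The *tree algorithm* is iteration (4) with $\mathbf Q=\gamma\mathbf T_\omega$, where $\gamma>0$ is fixed and $\omega$ is drawn uniformly and independently at each iteration. The E-step evaluates $\nabla\Phi$ with one projection and one backprojection.

**Lemma 2:** *Given $\nabla\Phi(\lambda^k)$, the M-step of the tree algorithm can be computed exactly with $O(p\log p)$ arithmetic operations and comparisons.*

*Proof:* Put $x=\lambda-\lambda^k$, let $\Phi_j$ be the components of the gradient, and let $c_B=\gamma2^{-l(d-1)}$ for a block of level $l$. For a block $B$ and a real "price" $q$, consider minimizing the strictly convex function

$$\tfrac12\sum_{B'\subseteq B}c_{B'}x(B')^2-\sum_{j\in B}(\Phi_j+q)x_j$$

subject to $-\lambda_j^k\le x_j\le u-\lambda_j^k$. Let $S_B(q)$ be the value of $x(B)$ at the minimizer. For a leaf,

$$S_j(q)=\operatorname{median}\{-\lambda^k_j,\ (\Phi_j+q)/\gamma,\ u-\lambda_j^k\}.$$

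For any other block, let $U_B$ be the sum of the functions $S_{B'}$ of its children. The children's minimizers at a common price $\tilde q$ together satisfy the first-order conditions for $B$ at price $\tilde q+c_BU_B(\tilde q)$, because the gradients agree. Hence

$$S_B\big(\tilde q+c_BU_B(\tilde q)\big)=U_B(\tilde q). \tag{7}$$

By induction, $S_B$ and $U_B$ are continuous, nondecreasing, and piecewise linear, with at most two breakpoints per voxel of $B$. The change of price in (7) is an increasing bijection, so it preserves the order of the breakpoints.

We can therefore form $U_B$ by merging at most $2^d$ sorted lists, and then obtain $S_B$ from (7). This costs $O(p)$ operations per level. Finally, give each root the price zero and descend the trees, solving $q=\tilde q+c_BU_B(\tilde q)$ for the children's price. The leaves return the required $x_j$. ∎

We next specify the scanner. Fix $K\ge1$. Below, $c$ and $C$ denote positive constants depending only on $K$, and $\asymp$ denotes equality up to such factors.

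A line $\ell$ has a direction $\sigma$ and an offset $z\in\sigma^\perp$, and we measure sets of lines by $d\ell=d\sigma\,dz$. Write $\mathcal Pg(\ell)$ for the integral of $g$ along $\ell$. Let $o$ be the center of the image. For $\tau=(\Sigma,h)$, with $\Sigma$ skew-symmetric and $h\in\Re^d$, define the rigid motion

$$M_\tau s=o+e^{\Sigma/n}(s-o)+h.$$

It moves points of the image by at most a constant times $|\tau|$ voxel widths. Our assumptions are as follows.

**(A1) Geometry.** The set $\Omega$ of recorded directions is the whole circle if $d=2$, and contains the band $|\sigma_3|\le1/K$ if $d=3$. The set $\Gamma$ of lines with these directions passing within $\sqrt d\,n$ of $o$ is partitioned into finitely many bins $\Gamma_i$, with relative measures $w_i=|\Gamma_i|/|\Gamma|>0$. Any line in a bin can be carried to any other by some $M_\tau$ with $|\tau|\le\delta$, where $\delta\le K$.

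**(A2) Response.** Let $g_x$ be $f_x$ convolved with an isotropic Gaussian density of standard deviation $\varsigma\in[1/K,K]$. Let $m_i(x)$ be the mean of $\mathcal Pg_x/n$ under any fixed probability measure on $\Gamma_i$. Then

$$[\mathbf A\lambda]_i=Nw_i\eta_im_i(\lambda),\qquad r_i=Nw_i\varrho_i,$$

where $N$ is the exposure, $\eta_i\in[1/K,1]$ accounts for attenuation and efficiency, and $\varrho_i\in[1/K,K]$. Put $\gamma_0\triangleq Nn^{-d-1}$.

**(A3) Penalty.** We have $x'\mathbf Rx=\beta\sum_{j\sim j'}(x_j-x_{j'})^2$, summed over adjacent voxels. Either $\beta=0$ and $\delta\le\delta_0$, or $1/K\le\beta/\gamma_0\le K$.

**(A4) Counts.** The $Y_i$ are independent Poisson variables with $1/K\le EY_i/r_i\le K$. The expected total count is thus of order $N$.

The following is our main result.

**Theorem 3:** *There are positive constants $\delta_0,n_0,C_1,c$, depending only on $K$, with the following property. If (i) assumptions (A1)–(A4) hold, (ii) $n\ge n_0$, and (iii) $\gamma=C_1\gamma_0$, then for all $\mathbf y$ outside a set of probability at most $2pe^{-cN/p}$, the estimate $\hat\lambda$ is unique and every step of the tree algorithm is an exact EM step. Moreover, for every $\lambda^0\in\mathcal D$:*

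*(a) If $u\le K$, then $E\Delta_k\le(1-c)^k\Delta_0$ for all $k$, where the expectation is over the shifts.*

*(b) For any $u\le\infty$, almost surely*

$$\limsup_k\|\lambda^k-\hat\lambda\|^{1/k}\le1-c/t(\hat\lambda)^2.$$

*(c) If a single shift is used throughout, then (a) and (b) hold deterministically with $c/(J+1)^2$ in place of $c$.*

The proof compares both the trees and the scanner with the energy

$$\mathcal E(f)\triangleq\int_{\Re^d}|\hat f(\xi)|^2\,|\xi|^{-1}d\xi,$$

where $\hat f$ is the unitary Fourier transform. We abbreviate $\mathcal E(f_x)$ to $\mathcal E(x)$, and let $\bar{\mathbf T}$ be the mean of $\mathbf T_\omega$.

**Lemma 3:** *For all $x$, $\omega$, and $0\le l\le J$,*

$$\mathcal E(x)\le C\,x'\mathbf T_\omega x, \tag{8}$$

$$\|x\|^2\le x'\bar{\mathbf T}x\le C\,\mathcal E(x), \tag{9}$$

$$2^l\|\Pi_lf_x\|^2\le C(l+1)\,\mathcal E(x). \tag{10}$$

*Proof:* Write $f=f_x$. For a Schwartz function $g$, expressing its variance on each block as a double integral gives

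$$\|g-\Pi_lg\|^2\le2^{-ld}\iint_{|s-s'|\le\sqrt d\,2^l}|g(s)-g(s')|^2\,ds\,ds'.$$

Summing a geometric series and using Plancherel's theorem,

$$\sum_{l\ge0}2^{-l}\|g-\Pi_lg\|^2\le C\iint\frac{|g(s)-g(s')|^2}{|s-s'|^{d+1}}\,ds\,ds'\le C\int|\xi||\hat g|^2d\xi.$$

Since $\Pi_0f=f$, we have $\langle f-\Pi_Jf,g\rangle=\sum_{l<J}\langle\Pi_lf,g-\Pi_{l+1}g\rangle$. The Cauchy–Schwarz inequality and (6) give

$$|\langle f-\Pi_Jf,g\rangle|^2\le C\,x'\mathbf T_\omega x\int|\xi||\hat g|^2d\xi.$$

By duality, $\mathcal E(f-\Pi_Jf)\le Cx'\mathbf T_\omega x$. The function $\Pi_Jf$ is a combination of at most $2^d$ indicators of disjoint cubes of side $n$. By scaling, each indicator has energy $Cn^{d+1}$. Thus $\mathcal E(\Pi_Jf)\le Cn\|\Pi_Jf\|^2$, and (8) follows.

The left inequality in (9) is the term $l=0$ of (6). For the right one, let $H_l(s)$ be the mean of $f$ over $s+[0,2^l)^d$. For integer $s$, this cube is a block with probability $2^{-ld}$. Therefore

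$$E\|\Pi_lf\|^2=\sum_{s\in\mathbb Z^d}H_l(s)^2\le3^d\int H_l^2\le C\int|\hat f|^2\min\{1,(2^l|\xi|)^{-2}\}\,d\xi.$$

The first inequality holds because $H_l$ is the multilinear interpolant of its values at integer points: apply $\int_0^1\{a(1-s)+bs\}^2ds\ge(a^2+b^2)/6$ in each coordinate. The second follows from the Fourier transform of a cube. Since $\sum_l2^l\min\{1,(2^l|\xi|)^{-2}\}\le C/|\xi|$, we obtain (9).

For (10), take $g=\Pi_lf$. As $g$ is constant on cubes of side $2^l$,

$$\|g(\cdot+h)-g\|^2\le C2^{-l}|h|\,\|g\|^2.$$

Averaging over a centered Gaussian $h$ with covariance $v^{-2}\mathbf I$ shows that $\int_{|\xi|>v}|\hat g|^2\le C\min\{1,(2^lv)^{-1}\}\|g\|^2$. Integrating over $0<v<1$,

$$\int|\hat g|^2\min\{1,|\xi|\}\,d\xi\le C(l+1)2^{-l}\|g\|^2.$$

Consequently $\|g\|^4=\langle f,g\rangle^2\le C\{\|x\|^2+\mathcal E(x)\}(l+1)2^{-l}\|g\|^2$. Now use (9). ∎

**Lemma 4:** *Let $\mathcal S(x)\triangleq n^{d+1}\sum_iw_im_i(x)^2$. If (A1) and (A2) hold and $n\ge n_0$, then*

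$$\mathcal S(x)\le C\,\mathcal E(x),\qquad\mathcal E(x)\le C\,\mathcal S(x)+C\delta^2\|x\|^2.$$

*Proof:* The Fourier slice theorem [19] and Plancherel's theorem give, for a Schwartz function $g$,

$$\int_{\sigma\in\Omega}|\mathcal Pg|^2d\ell=c_d\int|\hat g(\xi)|^2\,\frac{|\Omega\cap\xi^\perp|}{|\xi|}\,d\xi\asymp\mathcal E(g). \tag{11}$$

Here $|\Omega\cap\xi^\perp|$ counts points if $d=2$ and is arc length if $d=3$. It is bounded below by (A1), since every great circle meets the equator.

Take $g=g_x$. By (9), there is a constant $v$ such that frequencies $|\xi|>v$ contribute at most $\|x\|^2/v\le\mathcal E(x)/2$ to $\mathcal E(x)$. The Gaussian multiplier is bounded below on the remaining frequencies, so $\mathcal E(g)\asymp\mathcal E(x)$.

On a line at distance $z>\sqrt d\,n$ from $o$, we have $|\mathcal Pg|\le C\sqrt p\,\|x\|e^{-z^2/(8\varsigma^2)}$. Such lines contribute at most $Ce^{-cn^2}\mathcal E(x)$ to (11). For $n\ge n_0$, it follows that

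$$\int_\Gamma|\mathcal Pg|^2d\ell\asymp\mathcal E(x). \tag{12}$$

It remains to bound the effect of binning. Put $g^\tau=g\circ M_\tau$ and

$$W(\ell)=\sup_{|\tau|\le\delta}|\mathcal Pg^\tau(\ell)-\mathcal Pg(\ell)|.$$

The parameter $\tau$ has dimension at most six. The mean value theorem and the Sobolev inequality on the ball $|\tau|\le K$ give

$$W(\ell)^2\le C\delta^2\sum_{1\le|\alpha|\le5}\int_{|\tau|\le K}|\mathcal P(\partial_\tau^\alpha g^\tau)(\ell)|^2\,d\tau. \tag{13}$$

For each coordinate $\tau_a$, the vector field $v_a(s)=e^{-\Sigma/n}\partial_{\tau_a}M_\tau s$ is affine with skew-symmetric linear part. It is therefore divergence free, and $\partial_{\tau_a}g^\tau=\operatorname{div}(v_ag^\tau)$. Differentiating further in $\tau$, each derivative in (13) has the form $\operatorname{div}V$.

Both $V$ and $\operatorname{div}V$ are finite sums of derivatives of $g$, evaluated at $M_\tau s$, with coefficients bounded by $C(1+|s-o|/n)^5$. For $s'$ in the image, $1+|s-o|/n\le C(1+|M_\tau s-s'|)$. Young's convolution inequality, applied to polynomially weighted derivatives of the Gaussian, thus gives $\|V\|+\|\operatorname{div}V\|\le C\|x\|$. Hence

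$$\mathcal E(\operatorname{div}V)=\int\frac{|\xi\cdot\hat V|^2}{|\xi|}\,d\xi\le\|V\|\,\|\operatorname{div}V\|\le C\|x\|^2.$$

By (11) and (13), $\int_\Gamma W^2d\ell\le C\delta^2\|x\|^2$.

For $\ell\in\Gamma_i$, assumption (A1) gives $|nm_i(x)-\mathcal Pg(\ell)|\le W(\ell)$. Since $|\Gamma|\asymp n^{d-1}$, we have $\sum_i|\Gamma_i|\{nm_i(x)\}^2\asymp\mathcal S(x)$. The lemma follows from (9), (12), and the triangle inequality in $L^2(\Gamma)$. ∎

**Lemma 5:** *If (A1)–(A4) hold, $\delta_0$ is small enough, and $n\ge n_0$, then with probability at least $1-2pe^{-cN/p}$,*

$$x'(\mathbf F+\mathbf R)x\asymp\gamma_0\,\mathcal E(x)\quad\text{for all }x. \tag{14}$$

*Proof:* We first prove (14) for $\mathbf B=E\mathbf F+\mathbf R$. Since $b_i'x=\eta_im_i(x)/\varrho_i$, assumptions (A2) and (A4) give $x'(E\mathbf F)x\asymp\gamma_0\mathcal S(x)$. The upper bound follows from Lemma 4 and (9). So does the lower bound when $\beta=0$ and $\delta_0$ is small.

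When $\beta>0$, take $\omega=0$, so that the blocks tile the image. Inequality (10) and the Poincaré inequality on the connected grid of each level-$l$ block give

$$\|x\|^2=\|\Pi_lf_x\|^2+\|f_x-\Pi_lf_x\|^2\le C(l+1)2^{-l}\mathcal E(x)+C_l\sum_{j\sim j'}(x_j-x_{j'})^2,$$

where $C_l$ depends only on $l$ and $d$. Choose $l$ to be a large constant, with $n_0\ge2^l$, and substitute in Lemma 4. The term in $\mathcal E(x)$ is absorbed, which proves the lower bound.

We now use the matrix Chernoff inequality [20, Theorem 1.1] in the following form. If independent nonnegative definite $p\times p$ matrices have norms at most $\zeta$ and their means sum to $\mathbf I$, then their sum has all its eigenvalues in $[1/2,2]$, except with probability at most $2pe^{-1/(8\zeta)}$.

A line crosses each voxel in length at most $\sqrt d$ and the image in length at most $\sqrt d\,n$. Thus $|\mathcal Pf_x|^2\le dn\|x\|^2$. Since $nm_i(x)$ is an average of such line integrals,

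$$(b_i'x)^2\le\frac Cn\|x\|^2\le\frac{C}{n\gamma_0}x'\mathbf Bx=\frac{Cp}{N}x'\mathbf Bx.$$

Each count therefore contributes a matrix of norm at most $\zeta=Cp/N$ to $\mathbf B^{-1/2}(\mathbf F+\mathbf R)\mathbf B^{-1/2}$. Split the contribution of $\mathbf R$ into deterministic pieces of norm at most $\zeta$. Apply the inequality with each $Y_i$ replaced by a sum of independent Bernoulli variables with the same total mean, and pass to the Poisson limit. This gives $\mathbf B/2\preceq\mathbf F+\mathbf R\preceq2\mathbf B$ with the stated probability. ∎

*Proof of Theorem 3:* Suppose that (14) holds. By (1), $\Phi$ is strictly concave. Its upper level sets in $\mathcal D$ are compact because the entries of $\mathbf A$ are positive. Hence $\hat\lambda$ exists and is unique.

By (8) and (14), a large enough $C_1$ gives $4\mathbf F+\mathbf R\preceq\gamma\mathbf T_\omega$ for every $\omega$. Theorem 1 therefore applies, and condition (i) of Theorem 2 holds. By (1), (9), and (14),

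$$\gamma\bar{\mathbf T}\preceq C(\mathbf F+\mathbf R)\preceq-C\,t(\lambda)^2\nabla^2\Phi(\lambda),\qquad\lambda\in\mathcal D. \tag{15}$$

If $u\le K$, then $m_i(\lambda)\le\sqrt d\,K$, so $t(\lambda)\le C$ on $\mathcal D$. Theorem 2 gives (a).

For general $u$, the function $t$ is bounded on the initial level set, so Theorem 2 gives $\Delta_k\to0$ almost surely. The level sets shrink to $\hat\lambda$. Apply Theorem 2 again from the first iteration whose level set satisfies $t(\lambda)\le2t(\hat\lambda)$. This gives (b).

For a fixed shift, summing (10) over $l$ gives (15) with $\mathbf T_\omega$ in place of $\bar{\mathbf T}$ and $C(J+1)^2$ in place of $C$. The same argument proves (c). ∎

A global bound is also available for $u=\infty$ if one knows a number $t_*\ge t(\hat\lambda)$. For $t_i>t_*$, replace $\log t_i$ in $\Phi$ by its second-order Taylor polynomial at $t_*$. The new objective is at most $\Phi$ and agrees with it at $\hat\lambda$, so it has the same maximizer. It satisfies (1) with $t_*$ in place of $t(\lambda)$, so Theorem 2 applies to it with $\kappa=Ct_*^2$.

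The next corollary gives the comparison with voxel-separable spaces. These include the Shepp–Vardi space and the ML-IA and ML-IB spaces of [4].

**Corollary 1:** *In the setting of Theorem 3, if (i) $\beta=0$, (ii) $\hat\lambda$ is interior, and (iii) an EM algorithm satisfying the conditions for (3) has diagonal $\mathbf Q$, then $R_1\ge1-Ct(\hat\lambda)^2/n$.*

*Proof:* Since $\mathbf Q$ is diagonal and dominates $\mathbf L$, we have $\operatorname{tr}\mathbf Q=\mathbf 1'\mathbf Q\mathbf 1\ge\mathbf 1'\mathbf L\mathbf 1$. Therefore

$$1-R_1=\min_{x\ne0}\frac{x'\mathbf Lx}{x'\mathbf Qx}\le\frac{\operatorname{tr}\mathbf L}{\operatorname{tr}\mathbf Q}\le\frac{\operatorname{tr}\mathbf L}{\mathbf 1'\mathbf L\mathbf 1}.$$

One voxel has constant energy, while $\mathcal E(\mathbf 1)\asymp np$. By (1) and (14), the last numerator is at most $C\gamma_0p$ and the last denominator is at least $c\gamma_0np/t(\hat\lambda)^2$. ∎

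The tree algorithm uses only whole projections and backprojections, so it can be combined with Fourier-based projectors [21].

**Corollary 2:** *In the setting of Theorem 3, suppose that (i) $d=2$ and $u\le K$, and (ii) each $m_i$ samples one line, and these lines form $O(n)$ parallel views of $O(n)$ lines each. Then, for $0<\epsilon<1/2$, an image $\lambda\in\mathcal D$ with*

$$E\{\Phi(\hat\lambda)-\Phi(\lambda)\}\le\epsilon N_1,\qquad N_1\triangleq N+\textstyle\sum_iy_i,$$

*can be computed in $p\,\mathrm{polylog}(p/\epsilon)$ real operations, counting elementary functions as single operations.*

*Proof:* Let $\chi(\xi)=\int_{[0,1)^2}e^{-\mathrm i\xi\cdot(s-o)}ds$. On the line $\{s:(s-o)\cdot\theta=z\}$, where $|\theta|=1$,

$$\mathcal Pg_x=\frac1{2\pi}\int e^{\mathrm i\nu z-\varsigma^2\nu^2/2}\chi(\nu\theta)\sum_jx_je^{-\mathrm i\nu\theta\cdot j}\,d\nu.$$

Let $\zeta=\epsilon/p^2$ and $\Lambda=\log(n/\zeta)$. Replace the integral by its Riemann sum with spacing $1/(Cn\Lambda)$, truncated to $|\nu|\le C\Lambda$. Poisson summation and Gaussian decay in $z$ and $\nu$ bound the error by $\zeta\|x\|_1$. There are $O(n\Lambda^2)$ frequencies per view.

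The nonuniform fast Fourier transform [22,23] evaluates a trigonometric polynomial with a grid of $P$ coefficients at $P'$ arbitrary points, with entrywise matrix error $\zeta'$, in $(P+P')\,\mathrm{polylog}(PP'/\zeta')$ operations. Its transpose has the same cost. Apply it once to the sum over $j$, and once per view to the sum over $\nu$. We can then multiply by the matrix with rows $b_i'$, or by its transpose, with entrywise error $C\zeta$ in $p\,\mathrm{polylog}(p/\epsilon)$ operations.

Replace any computed $t_i$ below 1 by 1. The error in each component of

$$\nabla\Phi=\sum_ib_i(y_i/t_i-r_i)-\mathbf R\lambda$$

is then at most $C\zeta pN_1$. The objective in (4) changes by at most $C\epsilon N_1$ throughout $\mathcal D$. Since (15) holds on all of $\mathcal D$ with $t\le C$, the argument for (5) gives

$$E\Delta_{k+1}\le(1-c)E\Delta_k+C\epsilon N_1.$$

Also $\Delta_0\le CN_1$. After $O(\log(1/\epsilon))$ iterations, $E\Delta_k\le C\epsilon N_1$. Rescale $\epsilon$ and apply Lemma 2. ∎

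## IV. DISCUSSION

Under (A1)–(A4), the loss of EM speed with image size comes from the choice of hidden data and can be avoided. No complete-data space has less information than the measurements. By (15), randomly shifted trees come within a constant factor of that limit on average, wherever $t(\lambda)$ is bounded, and their M-step remains exact and inexpensive.

The analysis also avoids two obstacles identified in [3]. First, nothing is assumed about the zero voxels or their Lagrange multipliers. In particular, it covers the multidimensional analogue of the scalar case $y=r$, where ML-IA and ML-IB converge sublinearly. Second, a quadratic penalty coupling neighboring voxels is handled by an exact M-step, without a line search.

The model has real limitations. It requires accidental coincidences in every bin and untruncated projections in every recorded direction. Limited-angle and time-of-flight data are not treated. The constants have not been optimized, and they grow with the blur, the range of attenuation, and the ratio of total to accidental coincidences. We report no experiments, so the image size at which the tree algorithm overtakes existing methods remains to be measured. We also do not know whether a single deterministic hidden-data space with a comparably cheap M-step can remove the factor $(J+1)^2$ in Theorem 3(c).

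## REFERENCES

[1] L. A. Shepp and Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Transactions on Medical Imaging*, 1(2):113–122, 1982.

[2] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society Series B*, 39(1):1–38, 1977.

[3] J. A. Fessler. Hidden-data spaces for maximum-likelihood PET reconstruction. In *IEEE Nuclear Science Symposium and Medical Imaging Conference*, 1992. See also J. A. Fessler, N. H. Clinthorne, and W. L. Rogers, *IEEE Transactions on Nuclear Science*, 40(4):1055–1061, 1993.

[4] D. G. Politte and D. L. Snyder. Corrections for accidental coincidences and attenuation in maximum-likelihood image reconstruction for positron-emission tomography. *IEEE Transactions on Medical Imaging*, 10(1):82–89, 1991.

[5] J. A. Fessler and A. O. Hero. Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms. *IEEE Transactions on Image Processing*, 4(10):1417–1429, 1995.

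[6] X.-L. Meng and D. van Dyk. The EM algorithm—an old folk-song sung to a fast new tune. *Journal of the Royal Statistical Society Series B*, 59(3):511–567, 1997.

[7] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[8] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144:1–38, 2014.

[9] N. H. Clinthorne, T.-S. Pan, P.-C. Chiao, W. L. Rogers, and J. A. Stamos. Preconditioning methods for improved convergence rates in iterative reconstructions. *IEEE Transactions on Medical Imaging*, 12(1):78–83, 1993.

[10] J. A. Fessler and H. Erdoğan. A paraboloidal surrogates algorithm for convergent penalized-likelihood emission image reconstruction. In *IEEE Nuclear Science Symposium and Medical Imaging Conference*, 1998.

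[11] X.-L. Meng. Discussion of "Optimization transfer using surrogate objective functions." *Journal of Computational and Graphical Statistics*, 9(1):35–43, 2000.

[12] M. A. T. Figueiredo and R. D. Nowak. An EM algorithm for wavelet-based image restoration. *IEEE Transactions on Image Processing*, 12(8):906–916, 2003.

[13] C. Vonesch and M. Unser. A fast thresholded Landweber algorithm for wavelet-regularized multidimensional deconvolution. *IEEE Transactions on Image Processing*, 17(4):539–549, 2008.

[14] R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, pages 125–150. Springer, 1995.

[15] R. D. Nowak and E. D. Kolaczyk. A statistical multiscale framework for Poisson inverse problems. *IEEE Transactions on Information Theory*, 46(5):1811–1825, 2000.

[16] P. Oswald. Multilevel norms for $H^{-1/2}$. *Computing*, 61:235–255, 1998.

[17] A. Tamir. A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks. *Mathematical Programming*, 59:117–132, 1993.

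[18] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, chapter XV. Wiley, second edition, 1971.

[19] F. Natterer. *The Mathematics of Computerized Tomography*, chapter II. Teubner and Wiley, 1986.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[21] S. Matej, J. A. Fessler, and I. G. Kazantsev. Iterative tomographic image reconstruction using Fourier-based forward and back-projectors. *IEEE Transactions on Medical Imaging*, 23(4):401–412, 2004.

[22] A. Dutt and V. Rokhlin. Fast Fourier transforms for nonequispaced data. *SIAM Journal on Scientific Computing*, 14(6):1368–1393, 1993.

[23] D. Potts, G. Steidl, and M. Tasche. Fast Fourier transforms for nonequispaced data: a tutorial. In *Modern Sampling Theory*, pages 247–270. Birkhäuser, 2001.
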